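# Resolvent Convergence under Predictable Second-Moment Profiles and Gaussian-Width Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the columns of $X\in\mathbb R^{p\times n}$ be drawn one after another. The conditional second moment $\Sigma_i$ of the $i$-th column is selected from a fixed set $\mathcal T$ of positive contractions, by any rule that depends on the past. We compare $G^z=(\frac1nXX^\top-zI_p)^{-1}$ with the matrix $\tilde G^z$ that the theory of independent columns assigns to the realized profile.

For $p\asymp n$, under a conditional Hanson–Wright inequality, $\operatorname{Tr}(A(G^z-\tilde G^z))$ is at most of order $|A|_{\rm op}(1+w(\mathcal T)/\sqrt n)$, where $w$ is the Gaussian width. This order is attained for every $\mathcal T$ containing a uniformly positive definite matrix. When $\mathcal T$ spans $d\le p$ dimensions, Hilbert–Schmidt tests have the optimal rate $\sqrt{d/n}$. When centered quadratic forms only have a first-moment bound $M=o(n)$, metric entropy $o(n\log(n/M))$ suffices for convergence, and this threshold is sharp. In particular, bounded predictable variance profiles obey the spectral law of independent entries, although the directional law can fail.

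## Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be adapted to a filtration $(\mathcal F_i)$, and put

$$
\Sigma_i:=\mathbb E[x_ix_i^\top\mid\mathcal F_{i-1}],\qquad
S:=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad G^z:=(S-zI_p)^{-1}.
$$

When the columns are independent and their quadratic forms concentrate, $G^z$ is close to the solution $\tilde G^z$ of a fixed-point equation involving only the profile $(\Sigma_i)$. This theory goes back to Marchenko and Pastur [MP67] and was extended in [HLN07, BZ08, WCDS12, MWY23]. Louart [Lou21] gives finite-dimensional bounds for profiles whose members are all different and need not commute.

A profile is often heterogeneous because it reacts to the data, as in volatility models and sequential experiments. The equation can still be solved at the realized profile, which raises the following question.

> *How much freedom can a rule have in choosing $\Sigma_i$ from the past before $\tilde G^z$ stops describing $G^z$?*

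Conditioning on the profile does not reduce this to the independent case, because $\Sigma_j$ carries information about the earlier columns. Some restriction is also necessary, as Example 1.5 shows.

We allow every rule and restrict only the set $\mathcal T$ of available matrices. The answer is then given, up to constants, by the Gaussian width of $\mathcal T$. For Gaussian columns, a rule may choose among $e^{o(n^2)}$ matrices at every step without disturbing the approximation of the spectrum. Two further thresholds appear when the test or the tails are changed. Directional tests tolerate a linear span of dimension $o(n)$. A variance bound on quadratic forms, in place of exponential tails, tolerates $e^{o(n\log n)}$ matrices. None of these three ranges can be enlarged in general.

The upper bounds rest on one pathwise inequality. Starting from the last column, we replace each $x_ix_i^\top$ by a multiple of $\Sigma_i$. The resulting path of matrix parameters depends on the whole sample, so its errors do not form a martingale. Summation by parts and the Schwarz lemma bound them by the supremum of a single adapted process, indexed by the absolutely convex hull of $\mathcal T$. For this reason the complexity of $\mathcal T$ enters once rather than $n$ times.

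Section 1 contains the statements, comparisons and examples. Section 2 proves the pathwise inequality, and Section 3 proves the upper and lower bounds. The chaining estimates are in the appendix.

## Notation

We write $\mathcal M_p$ for the complex $p\times p$ matrices, with operator, Hilbert–Schmidt and nuclear norms $|\cdot|_{\rm op}$, $|\cdot|_{\rm HS}$ and $|\cdot|_*$. Set

$$
\Re Y:=\frac{Y+Y^*}2,\qquad \Omega:=\mathbb C\setminus[0,\infty),\qquad
\Lambda_z:=\frac{1+|z|}{d(z,[0,\infty))}.
$$

The derivative of a holomorphic function on $\mathcal M_p$ in the direction $B$ is $\partial_B$. Conditional expectation and the conditional $L^q$ norm given $\mathcal F_{i-1}$ are $\mathbb E_{i-1}$ and $\|\cdot\|_{q,i-1}$.

For a bounded set $\mathcal T$ of real matrices, the Gaussian width is

$$
w(\mathcal T):=\mathbb E\sup_{T\in\mathcal T}\operatorname{Tr}(T\Gamma),
$$

where $\Gamma$ has independent $N(0,1)$ entries. The covering number $\mathcal N(\mathcal T,r)$ is the least number of Hilbert–Schmidt balls of radius $r$, centered in $\mathcal T$, that cover $\mathcal T$.

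## 1. Main results and examples

### 1.1. The equivalent of a realized profile

Given real positive semidefinite matrices $\Sigma_1,\dots,\Sigma_n$ and $D\in\mathbb C^n$, put $G_D:=(\frac1n\sum_iD_i\Sigma_i-zI_p)^{-1}$. We use the following facts from [Lou21, Sections 1.1 and 2]. For each $z\in\Omega$, exactly one $\tilde D\in\{a-bz:a,b\ge0\}^n$ satisfies

$$
\frac1{\tilde D_i}=1+\frac1n\operatorname{Tr}(\Sigma_i\tilde G^z),\qquad \tilde G^z:=G_{\tilde D}. \tag{1.1}
$$

Moreover, $\tilde G^z=\int(\lambda-z)^{-1}\tilde M(d\lambda)$ for a positive matrix-valued measure $\tilde M$ of mass $I_p$, supported in $[0,\max\{8p/n,4\}\max_i|\Sigma_i|_{\rm op}]$.

The solution is bounded and unique, hence continuous in the profile. We may therefore evaluate it at a random profile. Write

$$
g(z):=\frac1p\operatorname{Tr}G^z,\qquad \tilde g(z):=\frac1p\operatorname{Tr}\tilde G^z.
$$

### 1.2. Probabilistic results

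#### 1.2.1. Designs and conditional quadratic forms

Throughout, $p\le\gamma n$ for a fixed $\gamma\ge1$. A *dictionary* is a nonempty deterministic compact set $\mathcal T$ of real symmetric matrices with $0\preceq T\preceq I_p$. A *$\mathcal T$-design* is an adapted sequence $(x_i)$ with $\Sigma_i\in\mathcal T$ almost surely. The columns need not be conditionally centered. A design is *Gaussian* if the conditional law of $x_i$ is $N(0,\Sigma_i)$.

The quantitative bounds assume that, almost surely,

$$
\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma_iB)\|_{q,i-1}\le\kappa\bigl(\sqrt q\,|B|_{\rm HS}+q|B|_{\rm op}\bigr)
\quad\text{for all } i,\ B\in\mathcal M_p,\ q\ge1. \tag{HW}
$$

This is a property of the conditional laws, so it also applies to $\mathcal F_{i-1}$-measurable $B$. Gaussian designs satisfy it with an absolute $\kappa$. More generally, it holds for $x_i=\Sigma_i^{1/2}u_i$ when $u_i$ is centered, isotropic and independent of the past, and has either independent subgaussian coordinates [RV13] or the convex concentration property [Ada15].

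#### 1.2.2. Operator-norm route

Define

$$
\beta_{\mathcal T}:=1+\frac{w(\mathcal T)}{\sqrt n}.
$$

Below, $\ell$ is an absolute integer and $C_0$ depends only on $\gamma$, $\kappa$ and $q$.

**Theorem 1.1 (Operator norm comparison).** *For every $\mathcal T$-design satisfying* (HW), *every deterministic $A\in\mathcal M_p$, every $q\ge1$ and every $z\in\Omega$,*

$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\le C_0\Lambda_z^\ell\,|A|_{\rm op}\,\beta_{\mathcal T}.
$$

The converse holds for each dictionary separately, and already for $A=I_p$.

**Theorem 1.2 (Matching lower bound).** *Let $K\subset\Omega$ be an infinite compact set, and let $\kappa_0>0$. There are $c_0>0$ and $n_0$, depending only on $K,\gamma,\kappa_0$, with the following property. If $n\ge n_0$, $p\ge n/\gamma$, and $\mathcal T$ contains a matrix $T_0\succeq\kappa_0I_p$, then some Gaussian $\mathcal T$-design satisfies*

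$$
\sup_{z\in K}\mathbb E|\operatorname{Tr}(G^z-\tilde G^z)|\ge c_0\,\beta_{\mathcal T}.
$$

*This design changes its covariance at most once.*

Thus, under the assumptions of Theorem 1.2,

$$
\sup_{\text{Gaussian }\mathcal T\text{-designs}}\ \sup_{z\in K}\ \mathbb E|g(z)-\tilde g(z)|\ \asymp\ \frac1n+\frac{w(\mathcal T)}{n^{3/2}}. \tag{1.2}
$$

In particular, the approximation holds under every rule if and only if $w(\mathcal T)=o(n^{3/2})$.

#### 1.2.3. Hilbert–Schmidt-norm route

**Theorem 1.3 (Hilbert–Schmidt norm comparison).** *Let $1\le d\le p$.*

(i) *If $\dim\operatorname{span}\mathcal T\le d$, then in the setting of Theorem 1.1,*

$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\le C_0\Lambda_z^\ell\,|A|_{\rm HS}\sqrt{d/n}.
$$

(ii) *Let $P_1,\dots,P_d$ be nonzero coordinate projections with sum $I_p$, and let $\mathcal T=\{\sum_bt_bP_b:t\in[0,1]^d\}$. Let $v\in\mathbb R^p$ satisfy $|P_bv|^2=1/d$ for all $b$. For every infinite compact $K\subset\Omega$ and every $n\ge n_0(K,\gamma)$, some Gaussian $\mathcal T$-design satisfies*

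$$
\sup_{z\in K}\mathbb E|v^\top(G^z-\tilde G^z)v|\ge c_0(K,\gamma)\sqrt{d/n}.
$$

#### 1.2.4. First-moment control

We now replace (HW) by the conditional form of the first operator modulus of [Lou21]. For a deterministic $M\ge1$, assume that

$$
\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma_iB)\|_{1,i-1}\le M|B|_{\rm op}
\quad\text{for all } i\text{ and }B\in\mathcal M_p. \tag{1.3}
$$

**Theorem 1.4 (Entropy threshold).**

(i) *Consider a sequence of designs satisfying* (1.3), *with $n\to\infty$ and $M=o(n)$. Suppose that*

$$
\log\mathcal N(\mathcal T,\varepsilon\sqrt n)=o\bigl(n\log(n/M)\bigr)\quad\text{for every }\varepsilon>0. \tag{1.4}
$$

*Then $\frac1n\mathbb E|\operatorname{Tr}(A(G^z-\tilde G^z))|\to0$ for every $z\in\Omega$ and every deterministic sequence with $|A|_{\rm op}\le1$.*

(ii) *Let $p=n$ be a power of $4$, and let $\sqrt{2n}\le M\le n/2$. There are a dictionary with $\log\#\mathcal T\le3n\log(n/M)$ and a $\mathcal T$-design such that*

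$$
\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma_iB)\|_{2,i-1}\le\frac M{\sqrt n}|B|_{\rm HS}\le M|B|_{\rm op}
$$

*for all $i$ and $B$, and yet $g(-\frac1{10})-\tilde g(-\frac1{10})\ge\frac12$ almost surely.*

For $M=\sqrt{2n}$, the columns in (ii) satisfy the same variance bound as standard Gaussian vectors, and the dictionary has width $O(n\sqrt{\log n})$. Hence (HW) cannot be replaced by a variance bound in Theorem 1.1.

### 1.3. Rates, comparisons, and examples

#### 1.3.1. Comparison with earlier results

The heterogeneous equivalents of [WCDS12, MWY23, Lou21] assume independent columns. So do the local laws under quadratic-form concentration in [FMPW26, MM26]. Martingale-type dependence is treated in [Ada11, MPP15], under conditions that lead to the limits known for independent entries. Yaskov [Yas14] allows random $\Sigma_i$ when the pairs $(x_i,\Sigma_i)$ are $m$-dependent, with $m=o(n/\log n)$, and satisfy a further martingale-type condition. Here the memory is unlimited, and $\tilde g$ may remain random in the limit.

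The closest result with feedback is that of Zheng and Li [ZL11, Theorem 1]. Their covariances are random scalar multiples of one matrix. The scalars need not be predictable, but may depend on the innovations through only $o(p)$ coordinates. Corollary 1.7 below allows $p$ separate predictable volatilities, each depending on the entire past.

Ding and Zheng [DZ22] give conditions under which a scalar BEKK model has, or does not have, the spectrum of an i.i.d. sample. Manikantan and Bhattacharjee [MB26] compare designs collected by Gaussian bandits with an independent Gaussian matrix. Tropp [Tro26] compares the largest eigenvalue of a matrix martingale with a Gaussian model fixed in advance. We know of no earlier result that determines the error at a realized predictable profile for a general dictionary.

Adding columns one at a time and following characteristics is the original method of [MP67]. Random characteristics were used for Wigner matrices by von Soosten and Warzel [vSW19]. Lemmas 2.1 and 2.2 adapt the sectorial calculus and the weighted secant argument of [Lou21].

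Our statements concern $p=O(n)$ and, apart from Corollary 1.7, bounded profiles. They give no optimal local law or control of outliers. For a deterministic profile, Theorem 1.1 loses up to $\sqrt{\log n}$ against [Lou21], which also needs weaker tails.

#### 1.3.2. Selected illustrations

The table records the left side of (1.2) for $p\asymp n$. The widths in the last two rows follow from the eigenvalue scale of a symmetric Gaussian matrix.

| Dictionary | $w(\mathcal T)$ | Worst-case error in $g$ |
|---|---|---|
| $N\ge2$ arbitrary matrices | $\le\sqrt{2p\log N}$ | $O(\sqrt{\log N}/n)$ |
| Span of dimension $d$ | $\le\sqrt{pd}$ | $O(\sqrt d/n)$ |
| All diagonal matrices | $p/\sqrt{2\pi}$ | $\asymp n^{-1/2}$ |
| All block-diagonal matrices, blocks of size $b$ | $\asymp p\sqrt b$ | $\asymp\sqrt{b/n}$ |
| $\frac12(I_p+P)$, $P$ any projection of rank $1\le r\le p/2$ | $\asymp r\sqrt p$ | $\asymp r/n$ |

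**Example 1.5 (Sampling inside the observed span).** Let $p=n$ be even, and let $u_1,\dots,u_n$ be independent with $\mathbb E[u_iu_i^\top]=I_p$. Put $x_i=u_i$ for $i\le n/2$. From these columns, choose a projection $P$ of rank $n/2$ whose range contains them, and put $x_i=Pu_i$ for $i>n/2$. Let $\lambda=1/10$. Since $\operatorname{rank}S\le n/2$, we have $\lambda g(-\lambda)\ge1/2$.

The profile consists of $n/2$ copies of $I_p$ and $n/2$ copies of $P$. Let $D',D''\in(0,1]$ be the corresponding values of $\tilde D_i$ at $z=-\lambda$, and put $s=\lambda\tilde g(-\lambda)$. Equation (1.1) and the bound $\tilde G^{-\lambda}\succeq(1+\lambda)^{-1}I_p$ give

$$
D'=\frac\lambda{\lambda+s},\qquad D''\le\frac{11}{16}.
$$

Taking the trace of $(\lambda I_p+\frac1n\sum_i\tilde D_i\Sigma_i)\tilde G^{-\lambda}=I_p$ gives $2s=D'+D''$. If $s\ge9/20$, then $2s\le\frac2{11}+\frac{11}{16}<\frac9{10}$, a contradiction. Hence $g(-\lambda)-\tilde g(-\lambda)\ge1/2$.

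**Example 1.6 (Eigenvalues and directions).** Let $\mathcal T$ consist of all diagonal matrices with entries in $[0,1]$, and let $p\asymp n$. For every Gaussian design, $g-\tilde g$ is $O(n^{-1/2})$ in $L^q$. However, Theorem 1.3(ii) with $d=p$ gives a design whose error in the fixed direction $v=p^{-1/2}(1,\dots,1)^\top$ does not tend to zero.

#### 1.3.3. Independent innovations

Entropy of order $n$ satisfies (1.4) whenever $M=o(n)$. This gives a result under finite variance alone.

**Corollary 1.7 (Arbitrary volatility feedback).** *Let $p\asymp n$ and $x_i=V_iR^{1/2}u_i$, where $0\preceq R\preceq I_p$ is deterministic and $V_i=\operatorname{Diag}(v_{1i},\dots,v_{pi})$ is real and $\mathcal F_{i-1}$-measurable. Suppose that $u_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$, and has i.i.d. entries with a fixed centered law of variance one. If*

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{np}\sum_{a,i}\mathbb E\bigl[v_{ai}^2\mathbf 1_{\{|v_{ai}|>L\}}\bigr]=0,
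$$

*then $\mathbb E|g(z)-\tilde g(z)|\to0$ for every $z\in\Omega$, where $\tilde g$ is computed from $\Sigma_i=V_iRV_i$.*

This is the form of the constant-conditional-correlation GARCH model [Bol90], with any dependence of each volatility on the past of all coordinates. No stationarity or mixing is assumed. For $R=I_p$, the conclusion is the variance-profile law evaluated at the realized variances.

## 2. Pathwise estimates along a backward characteristic

In this section, $x_i\in\mathbb R^p$ and $\Sigma_i\in\mathcal T$ are arbitrary. Fix $z\in\Omega$, and write $-z=|z|\omega^2$ with $|\omega|=1$ and $\Re\omega>0$. Set

$$
c:=\Re\omega,\qquad \delta:=\tfrac13\min\{1,c|z|\},\qquad \mathfrak C(Y):=\Re(\bar\omega Y).
$$

Then $\mathfrak C(-z)=c|z|\ge3\delta$. Since $d(z,[0,\infty))\le|z-|z||=2c|z|$, both $1/c$ and $1/\delta$ are at most $6\Lambda_z$.

From now on, $C$ denotes a quantity bounded by $C_0\Lambda_z^\ell$, which may change from line to line. Only polynomials of absolute degree in $1/c$ and $1/\delta$ will occur.

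### 2.1. Resolvent calculus and stability

**Lemma 2.1.** *Let $Q,\Sigma\succeq0$ and $\mathfrak C(Y)\succeq\delta I_p$. Then $H=(Q+Y)^{-1}$ exists, $|H|_{\rm op}\le1/\delta$, and*

$$
\Re(\omega H)=H^*\mathfrak C(Q+Y)H=H\mathfrak C(Q+Y)H^*,\qquad
\Re\bigl(\omega(1+\operatorname{Tr}(\Sigma H))\bigr)\ge c.
$$

*The same holds with any positive number in place of $\delta$.*

*Proof.* We have $\mathfrak C(Q+Y)=cQ+\mathfrak C(Y)\succeq\delta I_p$, so $|(Q+Y)u|\ge\delta|u|$ for all $u$. The two identities follow by multiplying out. They show that $\Re(\omega H)\succeq0$, which gives the last inequality. ∎

Following [Lou21], define the inverse defect by $r_i(D):=D_i^{-1}-1-\frac1n\operatorname{Tr}(\Sigma_iG_D)$.

**Lemma 2.2 (Stability).** *If $\Re(\omega/D_i)\ge c$ for all $i$, then $|G_D-\tilde G^z|_{\rm op}\le C\max_i|r_i(D)|$.*

*Proof.* Write $r:=\max_i|r_i(D)|$ and

$$
a_i:=\mathfrak C(D_i)=|D_i|^2\,\Re(\omega/D_i),\qquad b_i:=\tfrac1n\Re\bigl(\omega\operatorname{Tr}(\Sigma_iG_D)\bigr).
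$$

Define $\tilde a_i,\tilde b_i$ in the same way from $\tilde D$. Lemma 2.1 applies to both resolvents. Hence $c|D_i|^2\le a_i\le1/c$ and $0\le b_i\le\gamma/\delta$, and the same bounds hold with tildes.

If $r>c$, the claim follows from the resolvent bounds. If $r\le c$, then

$$
\frac{a_i}{|D_i|^2}=c+b_i+\Re(\omega r_i(D))\ge b_i,\qquad \frac{\tilde a_i}{|\tilde D_i|^2}=c+\tilde b_i.
$$

The resolvent identity and (1.1) give

$$
D_i-\tilde D_i=D_i\tilde D_i\Bigl(\frac1{n^2}\sum_j(D_j-\tilde D_j)\operatorname{Tr}(\Sigma_iG_D\Sigma_j\tilde G^z)-r_i(D)\Bigr).
$$

The identities of Lemma 2.1 give

$$
\frac1{n^2}\sum_ja_j|\Sigma_i^{1/2}G_D\Sigma_j^{1/2}|_{\rm HS}^2\le b_i,\qquad
\frac1{n^2}\sum_j\tilde a_j|\Sigma_j^{1/2}\tilde G^z\Sigma_i^{1/2}|_{\rm HS}^2\le\tilde b_i.
$$

Put $h:=\max_i|D_i-\tilde D_i|/\sqrt{a_i\tilde a_i}$. By Cauchy–Schwarz,

$$
h\le\max_i\frac{|D_i\tilde D_i|}{\sqrt{a_i\tilde a_i}}\Bigl(h\sqrt{b_i\tilde b_i}+r\Bigr)\le\frac h{\sqrt{1+c\delta/\gamma}}+\frac rc.
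$$

Thus $h\le Cr$, and $|G_D-\tilde G^z|_{\rm op}\le h/(c\delta^2)$. ∎

### 2.2. The noise field

Put $y_i:=x_i/\sqrt n$. For $\mathfrak C(Y)\succ0$, define

$$
H_k(Y):=\Bigl(\sum_{i\le k}y_iy_i^\top+Y\Bigr)^{-1},\qquad
t_i(Y):=y_i^\top H_{i-1}(Y)y_i,\qquad
t_i^\Sigma(Y):=\frac1n\operatorname{Tr}(\Sigma_iH_{i-1}(Y)).
$$

Both $1+t_i$ and $1+t_i^\Sigma$ lie in the half-plane $\{\zeta:\Re(\omega\zeta)\ge c\}$, which avoids $(-\infty,0]$. With the principal logarithm, the functions

$$
\xi_i(Y):=\log(1+t_i(Y))-\log(1+t_i^\Sigma(Y)),\qquad W_k(Y):=\sum_{i\le k}\xi_i(Y)
$$

are therefore holomorphic. Writing $H=H_{i-1}(Y)$, we have

$$
\partial_B\xi_i=-\frac{s_i}{1+t_i}+\frac{s_i^\Sigma}{1+t_i^\Sigma},\qquad
s_i:=y_i^\top HBHy_i,\quad s_i^\Sigma:=\frac1n\operatorname{Tr}(\Sigma_iHBH). \tag{2.1}
$$

Suppose that $\mathfrak C(Y)\succeq\delta I_p$. Then

$$
|\xi_i|\le\frac{|t_i-t_i^\Sigma|}c,\qquad
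\Bigl|\xi_i-\frac{t_i-t_i^\Sigma}{1+t_i^\Sigma}\Bigr|\le\frac{|t_i-t_i^\Sigma|^2}{c^2},\qquad
|\xi_i|\le C(1+|y_i|). \tag{2.2}
$$

The first two bounds are Taylor's formula in the half-plane. The third uses $|t_i|\le|y_i|^2/\delta$, $|t_i^\Sigma|\le\gamma/\delta$, and $\log(1+a^2)\le a$ for $a\ge0$.

By Sherman–Morrison, the first term in (2.1) equals $\operatorname{Tr}(B(H_i(Y)-H_{i-1}(Y)))$, which telescopes. The second term is at most $C|B|_*/n$ in modulus. Hence

$$
|\partial_BW_k(Y)|\le C|B|_*. \tag{2.3}
$$

Let $\mathcal B\supset\mathcal T$ be a compact set of contractions in $\mathcal M_p$. Let $\mathcal U(\mathcal B)$ be the set of finite sums $\sum_ja_jB_j$ with $B_j\in\mathcal B$, $a_j\in\mathbb C$ and $\sum_j|a_j|\le1$. Define the compact convex sets

$$
\mathcal Y_j(\mathcal B):=\bigl\{Y\in-zI_p+(c^{-1}+j)\,\mathcal U(\mathcal B):\ \mathfrak C(Y)\succeq(3-j)\delta I_p\bigr\},\qquad j=0,1,2.
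$$

For $j\le1$, if $Y\in\mathcal Y_j(\mathcal B)$, $B\in\mathcal B$ and $|\zeta|\le\delta$, then $Y+\zeta B\in\mathcal Y_{j+1}(\mathcal B)$. Put

$$
W^\star(\mathcal B):=\max_{k\le n}\sup_{Y\in\mathcal Y_2(\mathcal B)}|W_k(Y)|,\qquad
\dot W^\star(A):=\max_{k\le n}\sup_{Y\in\mathcal Y_1(\mathcal T)}|\partial_AW_k(Y)|.
$$

Cauchy's estimate gives

$$
\dot W^\star(A)\le\delta^{-1}W^\star(\mathcal B)\qquad\text{for every }A\in\mathcal B. \tag{2.4}
$$

### 2.3. The pathwise comparison

**Proposition 2.3.** *For every $A\in\mathcal M_p$,*

$$
|\operatorname{Tr}(A(G^z-\tilde G^z))|\le C\Bigl(\dot W^\star(A)+\frac{|A|_*}n\bigl(1+W^\star(\mathcal T)\bigr)\Bigr). \tag{2.5}
$$

*In particular, if $|A|_{\rm op}\le1$, then*

$$
|\operatorname{Tr}(A(G^z-\tilde G^z))|\le C\bigl(1+W^\star(\mathcal T\cup\{A\})\bigr). \tag{2.6}
$$

*Proof.* If $n<1/(c\delta)$, the trivial bound $2|A|_*/\delta$ implies (2.5). Assume that $n\ge1/(c\delta)$.

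*Step 1: the characteristic.* Starting from $Y_n:=-zI_p$, define for $k=n,\dots,1$

$$
D_k:=\frac1{1+t_k^\Sigma(Y_k)},\qquad Y_{k-1}:=Y_k+\frac{D_k}n\Sigma_k.
$$

By downward induction and Lemma 2.1, we have $\Re(\omega/D_k)\ge c$. Hence $|D_k|\le1/c$ and $\mathfrak C(D_k)>0$, and every $Y_k$ lies in $\mathcal Y_0(\mathcal T)$. The endpoints are $H_n(Y_n)=G^z$ and $H_0(Y_0)=G_D$.

With $H=H_{k-1}(Y_k)$, Sherman–Morrison and the resolvent expansion give

$$
H_k(Y_k)=H-\frac{Hy_ky_k^\top H}{1+t_k(Y_k)},\qquad
H_{k-1}(Y_{k-1})=H-\frac{D_k}nH\Sigma_kH+E_k,
$$

where $|E_k|_{\rm op}\le C/n^2$. By (2.1) and the choice of $D_k$,

$$
\operatorname{Tr}\bigl(A(H_k(Y_k)-H_{k-1}(Y_{k-1}))\bigr)=\partial_A\xi_k(Y_k)-\operatorname{Tr}(AE_k).
$$

*Step 2: summation by parts.* For $1\le m\le n$,

$$
\sum_{k=1}^m\partial_A\xi_k(Y_k)=\partial_AW_m(Y_m)+\sum_{k=1}^{m-1}\bigl(\partial_AW_k(Y_k)-\partial_AW_k(Y_{k+1})\bigr).
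$$

The function $\zeta\mapsto\partial_AW_k(Y_{k+1}+\zeta\Sigma_{k+1})$ is holomorphic and bounded by $\dot W^\star(A)$ on $|\zeta|\le\delta$. The point $\zeta=D_{k+1}/n$ lies in this disk and corresponds to $Y_k$. By the Schwarz lemma, each difference in the last sum is at most $2\dot W^\star(A)/(c\delta n)$ in modulus. Consequently,

$$
|\operatorname{Tr}(A(H_m(Y_m)-G_D))|\le C\Bigl(\dot W^\star(A)+\frac{|A|_*}n\Bigr) \tag{2.7}
$$

for all $0\le m\le n$ and all $A$.

*Step 3: the inverse defect.* By the definition of $D_k$,

$$
r_k(D)=\frac1n\operatorname{Tr}\bigl(\Sigma_k(H_{k-1}(Y_k)-G_D)\bigr).
$$

Replacing $Y_k$ by $Y_{k-1}$ changes the right side by at most $C/n$. Apply (2.7) with $m=k-1$ and $A=\Sigma_k\in\mathcal T$, followed by (2.4). This gives $|r_k(D)|\le C(1+W^\star(\mathcal T))/n$. By Lemma 2.2, the same bound holds for $|G_D-\tilde G^z|_{\rm op}$.

Together with (2.7) for $m=n$, this proves (2.5). Finally, (2.6) follows from (2.4) and $|A|_*\le\gamma n$. ∎

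## 3. Probabilistic estimates

For a design and a deterministic $Y$, the sequence $\xi_i(Y)$ is adapted. It remains to control its partial sums uniformly in $Y$.

### 3.1. Common one-step estimates

**Lemma 3.1.** *Assume* (HW). *Let $Y,B$ be deterministic, with $\mathfrak C(Y)\succeq\delta I_p$. For every $q\ge1$, with $C$ independent of $q$,*

$$
\|\xi_i(Y)\|_{q,i-1}\le\frac{Cq}{\sqrt n},\qquad |\mathbb E_{i-1}\xi_i(Y)|\le\frac Cn, \tag{3.1}
$$

$$
\|\partial_B\xi_i(Y)\|_{q,i-1}\le\frac Cn\bigl(\sqrt q\,|B|_{\rm HS}+q|B|_{\rm op}\bigr),\qquad
|\mathbb E_{i-1}\partial_B\xi_i(Y)|\le\frac{C|B|_{\rm HS}}{n^{3/2}}. \tag{3.2}
$$

*Proof.* Drop the index $i$ from $s$ and $t$. Applying (HW) to $H$ and to $HBH$ gives

$$
\|t-t^\Sigma\|_{q,i-1}\le C\Bigl(\sqrt{\frac qn}+\frac qn\Bigr),\qquad
\|s-s^\Sigma\|_{q,i-1}\le\frac Cn\bigl(\sqrt q\,|B|_{\rm HS}+q|B|_{\rm op}\bigr).
$$

Both variables are conditionally centered, so (3.1) follows from (2.2).

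Next, rewrite (2.1) as

$$
\partial_B\xi_i=\frac J{1+t},\qquad J:=-(s-s^\Sigma)+\frac{s^\Sigma}{1+t^\Sigma}(t-t^\Sigma).
$$

We have $|s^\Sigma|\le C|B|_*/n\le C\min\{|B|_{\rm HS}/\sqrt n,\ |B|_{\rm op}\}$. Therefore $J$, and with it $\partial_B\xi_i$, satisfies the first bound in (3.2). Since $\mathbb E_{i-1}J=0$,

$$
|\mathbb E_{i-1}\partial_B\xi_i|=\Bigl|\mathbb E_{i-1}\Bigl[J\Bigl(\frac1{1+t}-\frac1{1+t^\Sigma}\Bigr)\Bigr]\Bigr|\le c^{-2}\|J\|_{2,i-1}\|t-t^\Sigma\|_{2,i-1}.
$$

This gives the second bound. ∎

### 3.2. Operator-norm route

The functionals $\gamma_1$ and $\gamma_2$ used below are defined in the appendix.

*Proof of Theorem 1.1.* Let $|A|_{\rm op}\le1$, $\mathcal B=\mathcal T\cup\{A\}$ and $\mathcal Y=\mathcal Y_2(\mathcal B)$. Integrating (3.2) along a segment of $\mathcal Y$ gives

$$
\|\xi_i(Y)-\xi_i(Y')\|_{q,i-1}\le\frac Cn\bigl(\sqrt q\,|Y-Y'|_{\rm HS}+q|Y-Y'|_{\rm op}\bigr).
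$$

By (3.1) and Lemmas A.1 and A.2,

$$
\|W^\star(\mathcal B)\|_{L^q}\le C\Bigl(1+\frac{\gamma_2(\mathcal Y,{\rm HS})}{\sqrt n}+\frac{\gamma_1(\mathcal Y,{\rm op})}n\Bigr)\le C\Bigl(1+\frac{\gamma_2(\mathcal Y,{\rm HS})}{\sqrt n}\Bigr).
$$

Let $\Gamma_{\mathbb C}$ have real and imaginary parts that are independent copies of $\Gamma$. The set $\mathcal Y$ lies in a translate of $(c^{-1}+2)\,\mathcal U(\mathcal B)$. The majorizing measure theorem therefore gives

$$
\gamma_2(\mathcal Y,{\rm HS})\le C\,\mathbb E\sup_{B\in\mathcal B}|\operatorname{Tr}(B\Gamma_{\mathbb C})|\le C\bigl(w(\mathcal T)+\sqrt p\bigr).
$$

For the last step, we used $\mathbb E\sup_{T,T'\in\mathcal T}\operatorname{Tr}((T-T')\Gamma)=2w(\mathcal T)$, and the fact that $A$ and any fixed element of $\mathcal T$ have Hilbert–Schmidt norm at most $\sqrt p$. Thus

$$
\|W^\star(\mathcal T\cup\{A\})\|_{L^q}\le C\beta_{\mathcal T}, \tag{3.3}
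$$

and (2.6) completes the proof. ∎

### 3.3. Hilbert–Schmidt-norm route

*Proof of Theorem 1.3(i).* Let $|A|_{\rm HS}=1$ and $f_i:=\partial_A\xi_i$. Whenever $\mathfrak C(Y)\succeq\delta I_p$, (3.2) gives

$$
\|f_i(Y)\|_{q,i-1}\le\frac{Cq}n,\qquad |\mathbb E_{i-1}f_i(Y)|\le Cn^{-3/2}.
$$

For $Y\in\mathcal Y_1(\mathcal T)$, apply Cauchy's formula to $\zeta\mapsto f_i(Y+\zeta B)$ on the circle $|\zeta|=\delta/|B|_{\rm op}$. Minkowski's inequality gives $\|\partial_Bf_i(Y)\|_{q,i-1}\le Cq|B|_{\rm op}/n$. Hence Lemma A.1 applies on $\mathcal Y_1(\mathcal T)$, with both metrics equal to $C|Y-Y'|_{\rm op}/n$.

This set lies in an operator-norm ball of radius $C$ in an affine space of real dimension at most $2d$. Its $\gamma_\alpha$ functional for the operator norm is thus at most $Cd^{1/\alpha}$, for $\alpha=1,2$. Since $d\le\gamma n$,

$$
\|\dot W^\star(A)\|_{L^q}\le C\Bigl(\frac1{\sqrt n}+\sqrt{\frac dn}+\frac dn\Bigr)\le C\sqrt{\frac dn}.
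$$

Projecting $\Gamma$ onto the span of $\mathcal T$ gives $w(\mathcal T)\le\sqrt{pd}$. By (3.3), $\|W^\star(\mathcal T)\|_{L^q}\le C\sqrt d$. Insert these bounds and $|A|_*\le\sqrt p$ in (2.5). ∎

### 3.4. First-moment control

*Proof of Theorem 1.4(i).* Fix $z$ and $\varepsilon\in(0,1)$. Put $\mathcal B=\mathcal T\cup\{A\}$ and $N=\mathcal N(\mathcal T,\varepsilon\sqrt n)$.

We first build a net of $\mathcal Y_2(\mathcal B)$ by Maurey's empirical method. Add $A$ to a minimal $\varepsilon\sqrt n$-net of $\mathcal T$, and multiply its elements by $\pm2$ and $\pm2\sqrt{-1}$. This gives a set $\mathcal V$ of at most $4N+4$ matrices, each of Hilbert–Schmidt norm at most $2\sqrt p$. Every point of $\mathcal U(\mathcal B)$ is within $\varepsilon\sqrt n$ of $\operatorname{conv}\mathcal V$.

Every point of $\operatorname{conv}\mathcal V$ is in turn within $2\sqrt{p/j}$ of an average of $j$ elements of $\mathcal V$. To see this, sample $j$ independent elements with that point as their mean and compute the variance. With $j=\lceil\varepsilon^{-2}\rceil$, it follows that $\mathcal Y_2(\mathcal B)$ contains a $C\varepsilon\sqrt n$-net of at most $(4N+4)^j$ points.

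For $Y$ in this net, call step $i$ *bad* if $|t_i(Y)-t_i^\Sigma(Y)|>\varepsilon$. By (1.3), this has conditional probability at most $M/(\delta\varepsilon n)$. For large $n$, the probability that some net point has at least $\varepsilon n$ bad steps is at most

$$
(4N+4)^j\,2^n\Bigl(\frac M{\delta\varepsilon n}\Bigr)^{\varepsilon n}.
$$

This tends to zero by (1.4) and $M=o(n)$.

Outside this event, use the first bound in (2.2) for the good steps. For the bad steps, use the third bound and Cauchy–Schwarz. Then pass from the net to $\mathcal Y_2(\mathcal B)$ by (2.3) and convexity. We obtain

$$
W^\star(\mathcal B)\le C\varepsilon n+C\sqrt{\varepsilon n\operatorname{Tr}S}.
$$

Since $\mathbb E\operatorname{Tr}S\le\gamma n$ and $\varepsilon$ is arbitrary, $W^\star(\mathcal B)/n\to0$ in probability. By (2.6), the same holds for $\frac1n\operatorname{Tr}(A(G^z-\tilde G^z))$. This variable is uniformly bounded, so it converges in $L^1$. ∎

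*Proof of Theorem 1.4(ii).* When $n$ is a power of $4$, the Kerdock construction provides $n/2+1$ orthonormal bases of $\mathbb R^n$ such that $\langle e,e'\rangle^2=1/n$ for vectors from different bases [CCKS97]. Keep $k=\lceil(n/M)^2\rceil\le n/2$ of them, denoted $(e_{aj})_{j\le n}$ for $a\le k$. Let $u$ be uniform on the $kn$ vectors $\sqrt n\,e_{aj}$. Then $\mathbb E[uu^\top]=I_n$.

Let $\Pi_a$ be the orthogonal projection of $\mathcal M_n$ onto the traceless matrices that are diagonal in basis $a$. These projections have mutually orthogonal ranges, so

$$
\mathbb E|u^\top Bu-\operatorname{Tr}B|^2=\frac nk\sum_a|\Pi_aB|_{\rm HS}^2\le\frac{M^2}n|B|_{\rm HS}^2.
$$

Run Example 1.5 with independent copies of $u$, choosing $P$ as a function of the set $\{u_1,\dots,u_{n/2}\}$. The variance bound persists because $|PBP|_{\rm HS}\le|B|_{\rm HS}$. Counting subsets of the $kn$ vectors, the dictionary consisting of $I_n$ and all possible $P$ has at most

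$$
\sum_{j\le n/2}\binom{kn}j\le(2ek)^{n/2}\le(n/M)^{3n}
$$

elements. The example gives the asserted error. ∎

*Proof of Corollary 1.7.* Suppose first that $|v_{ai}|\le L$. After rescaling, we may take $L=1$. Since $|VRV-V'RV'|_{\rm HS}\le2|V-V'|_{\rm HS}$ for diagonal contractions $V,V'$, the dictionary $\{VRV\}$ has entropy $O_\varepsilon(n)$ at scale $\varepsilon\sqrt n$. For a fixed entry law of finite variance,

$$
\sup_{|B|_{\rm HS}\le1}\mathbb E|u_i^\top Bu_i-\operatorname{Tr}B|=o(\sqrt p);
$$

see [Lou21, Appendix B]. Thus (1.3) holds with $M=o(n)$, and Theorem 1.4(i) applies.

In general, clip the $v_{ai}$ to $[-L,L]$ on the same probability space, and mark the resulting quantities by a superscript $L$. Put $\Delta_L:=\frac1{np}\sum_i|V_i-V_i^L|_{\rm HS}^2$. The function $s\mapsto(s^2-z)^{-1}$ is Lipschitz on $\mathbb R$, so the Hoffman–Wielandt inequality for singular values gives

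$$
|g(z)-g^L(z)|\le C_z\frac{|X-X^L|_{\rm HS}}{\sqrt{np}}. \tag{3.4}
$$

Hence $\mathbb E|g-g^L|\le C_z\sqrt{\mathbb E\Delta_L}$.

To compare the equivalents, freeze the $V_i$. For each $i$, take $N$ columns of the form $(V_iR^{1/2}\otimes I_N)u$, with independent standard Gaussian vectors $u$. By (1.1), this $Np\times Nn$ model has the same $\tilde g$. By Theorem 1.1, applied after rescaling to a dictionary of at most $n$ matrices, its empirical Stieltjes transform converges to $\tilde g$ as $N\to\infty$.

Build the clipped model from the same Gaussian vectors, apply (3.4), and let $N\to\infty$. This gives $|\tilde g-\tilde g^L|\le C_z\sqrt{\Delta_L}$. The corollary follows by letting $n\to\infty$ and then $L\to\infty$. ∎

### 3.5. Lower bounds

We first produce an error in the second spectral moment. Expanding (1.1) as $z\to-\infty$ gives

$$
\tilde M_2:=\int\lambda^2\,\tilde M(d\lambda)=\Bigl(\frac1n\sum_i\Sigma_i\Bigr)^2+\frac1{n^2}\sum_i\operatorname{Tr}(\Sigma_i)\,\Sigma_i. \tag{3.5}
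$$

**Lemma 3.2 (One change of covariance).** *Let $n\ge2$, and suppose that $\mathcal T$ contains $T_0\succeq\kappa_0I_p$. For a real $A\succeq0$, put $\mathcal T_A:=\{AT+TA:T\in\mathcal T\}$. Some Gaussian $\mathcal T$-design with at most one change of covariance satisfies*

$$
\bigl|\mathbb E\operatorname{Tr}(A(S^2-\tilde M_2))\bigr|\ge c_1\Bigl(\frac{\operatorname{Tr}A}n+\frac{w(\mathcal T_A)}{\sqrt n}\Bigr),
$$

*where $c_1>0$ depends only on $\gamma$ and $\kappa_0$.*

*Proof.* Let $u_1,u_2,\dots$ be independent standard Gaussian vectors, and put

$$
m:=\lceil n/2\rceil,\qquad Q_k:=T_0^{1/2}\sum_{i\le k}(u_iu_i^\top-I_p)\,T_0^{1/2}.
$$

Take $x_i=T_0^{1/2}u_i$ for $i\le m$, and $x_i=T^{1/2}u_i$ for $i>m$, where $T\in\mathcal T$ is a function of $Q_m$. By (3.5) and the identity $\mathbb E_{i-1}[(x_ix_i^\top)^2]=\operatorname{Tr}(\Sigma_i)\Sigma_i+2\Sigma_i^2$,

$$
\mathbb E\operatorname{Tr}(A(S^2-\tilde M_2))=\frac1{n^2}\sum_i\mathbb E\operatorname{Tr}(A\Sigma_i^2)+\frac1{n^2}\sum_{i<j}\mathbb E\operatorname{Tr}\bigl((A\Sigma_j+\Sigma_jA)(x_ix_i^\top-\Sigma_i)\bigr).
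$$

The first term lies between $\kappa_0^2\operatorname{Tr}(A)/(2n)$ and $\operatorname{Tr}(A)/n$. In the second term, $\Sigma_j$ is $\mathcal F_{i-1}$-measurable unless $i\le m<j$. That term therefore equals

$$
\frac{n-m}{n^2}\,\mathbb E\operatorname{Tr}((AT+TA)Q_m).
$$

Choose $T$ to be a measurable maximizer, or a measurable minimizer, of this trace. Let $a^+$ and $a^-$ be the resulting values of $\mathbb E\operatorname{Tr}(A(S^2-\tilde M_2))$. Since $\mathbb EQ_m=0$ and $n-m\ge n/3$,

$$
a^+\ge\frac{\kappa_0^2\operatorname{Tr}A}{2n},\qquad a^+-a^-\ge\frac{\psi(m)}{3n}-\frac{\operatorname{Tr}A}n, \tag{3.6}
$$

where $\psi(k):=\mathbb E\sup_{B,B'\in\mathcal T_A}\operatorname{Tr}((B-B')Q_k)$.

The function $\psi$ is subadditive. With $L=\lceil8\gamma\rceil$ and $k=Lm\ge4p$, we thus have $\psi(m)\ge\psi(k)/L$. Let $Q_k'$ be an independent copy of $Q_k$. Rotating each pair of Gaussian vectors by $\pi/4$ shows that $Q_k-Q_k'$ has the law of $T_0^{1/2}(UV^\top+VU^\top)T_0^{1/2}$, where $U,V$ are independent standard Gaussian $p\times k$ matrices. Hence

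$$
\psi(k)\ge\mathbb E\sup_{B\in\mathcal T_A}\operatorname{Tr}(B(Q_k-Q_k'))=2\,\mathbb E\sup_{B\in\mathcal T_A}\operatorname{Tr}\bigl(V^\top T_0^{1/2}BT_0^{1/2}U\bigr).
$$

Given $U$, the last process is Gaussian. Its increments have standard deviation at least $\kappa_0s_p(U)|B-B'|_{\rm HS}$, where $s_p(U)$ is the smallest singular value of $U$. We apply the Sudakov–Fernique inequality and Gordon's bound $\mathbb Es_p(U)\ge\sqrt k-\sqrt p$ [DS01]. Since $\sqrt k-\sqrt p\ge\sqrt k/2$, they give

$$
\psi(m)\ge\kappa_0\sqrt{m/L}\;w(\mathcal T_A).
$$

By (3.6), $\max\{|a^+|,|a^-|\}$ dominates a constant multiple of $\operatorname{Tr}(A)/n$, and then also a constant multiple of $w(\mathcal T_A)/\sqrt n$. ∎

*Proof of Theorems 1.2 and 1.3(ii).* For Theorem 1.2, take $A=I_p$ and $\rho=\beta_{\mathcal T}$. Then $\mathcal T_A=2\mathcal T$ and $\operatorname{Tr}(A)/n\ge1/\gamma$. For Theorem 1.3(ii), take $A=vv^\top$, $T_0=I_p$ and $\rho=\sqrt{d/n}$. Then

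$$
w(\mathcal T_A)=\frac1{\sqrt{2\pi}}\sum_b|vv^\top P_b+P_bvv^\top|_{\rm HS}\ge\sqrt{d/\pi}.
$$

In both cases, the design of Lemma 3.2 satisfies $|\mathbb E\operatorname{Tr}(A(S^2-\tilde M_2))|\ge c_2\rho$, with $c_2=c_2(\gamma,\kappa_0)>0$.

For this design, $|S|_{\rm op}\le\frac2n|(u_1,\dots,u_n)|_{\rm op}^2$. Put $R=18\gamma$. By the Gaussian norm bound [DS01], the event $\mathcal G=\{|S|_{\rm op}\le R\}$ has probability at least $1-e^{-n/2}$. The measure $\tilde M$ is also supported in $[0,R]$, so

$$
F(z):=\rho^{-1}\,\mathbb E\bigl[\mathbf 1_{\mathcal G}\operatorname{Tr}(A(G^z-\tilde G^z))\bigr]
$$

is holomorphic outside $[0,R]$ and vanishes at infinity. Its coefficient of $z^{-3}$ is $-\rho^{-1}\mathbb E[\mathbf 1_{\mathcal G}\operatorname{Tr}(A(S^2-\tilde M_2))]$. Since $\rho\ge n^{-1/2}$ and $\mathbb E|S|_{\rm op}^4=O(1)$, Cauchy–Schwarz shows that removing $\mathbf 1_{\mathcal G}$ changes this coefficient by $o(1)$. Its modulus is therefore at least $c_2/2$ for large $n$.

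The upper bounds already proved give $|F(z)|\le C_0\Lambda_z^\ell$ on $\Omega$. On the circle $|z|=2R$, we have $d(z,[0,\infty))\ge|z-2R|/2$. Thus $(1-2R/z)^\ell F(z)$ is uniformly bounded on this circle, and by the maximum principle also outside it. The functions $F$ therefore form a locally bounded family on the connected domain $\mathbb C\setminus[0,2R]$.

Suppose that the conclusion fails. Then $\sup_K|F|\to0$ along some sequence of instances with $n\to\infty$. By Montel's theorem, a subsequence converges locally uniformly. Its limit vanishes on $K$, which has an accumulation point, and so vanishes identically. The coefficients of $z^{-3}$, computed on $|z|=3R$, then tend to zero. This contradicts the lower bound $c_2/2$. ∎

## Appendix A. Auxiliary results

For a metric space $(\mathcal Y,d)$ and $\alpha\in\{1,2\}$, Talagrand's functional is

$$
\gamma_\alpha(\mathcal Y,d):=\inf\ \sup_{Y\in\mathcal Y}\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}\mathcal A_k(Y).
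$$

The infimum runs over increasing sequences of partitions with $\#\mathcal A_0=1$ and $\#\mathcal A_k\le2^{2^k}$. Here $\mathcal A_k(Y)$ is the cell containing $Y$.

In this appendix, $C$ is absolute. We use three published results.

- **Majorizing measures** [Tal21]. For a bounded subset $\mathcal Y$ of a real Euclidean space with standard Gaussian vector $u$, we have $\gamma_2(\mathcal Y)\le C\,\mathbb E\sup_{Y\in\mathcal Y}\langle Y,u\rangle$. Also, the unit ball of any $d$-dimensional normed space has $\gamma_\alpha\le Cd^{1/\alpha}$ in its own norm.

- **Mixed-tail chaining** [Dir15, Theorem 3.5]. Suppose that $\mathcal Y$ is finite and that $\mathbb P(|Z(Y)-Z(Y')|>\sqrt t\,d_2(Y,Y')+t\,d_1(Y,Y'))\le2e^{-t}$ for all $t\ge0$. Then, for $q\ge1$,
$$
\Bigl\|\sup_Y|Z(Y)|\Bigr\|_{L^q}\le C\Bigl(\gamma_2(\mathcal Y,d_2)+\gamma_1(\mathcal Y,d_1)+\sup_Y\|Z(Y)\|_{L^q}\Bigr).
$$

- **Dual Sudakov inequality** [LT91, Section 3.3]. For any norm $\|\cdot\|$, the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|u\|/\varepsilon)^2)$ balls of radius $\varepsilon$ in that norm.

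**Lemma A.1 (Chaining for adapted sums).** *Let $\mathcal Y\subset\mathcal M_p$ be compact, with metrics $d_1\le d_2$ induced by norms. Let $f_i(Y)$ be $\mathcal F_i$-measurable and continuous in $Y$. Suppose that, for all $q\ge1$ and all $Y,Y'\in\mathcal Y$,*

$$
|\mathbb E_{i-1}f_i(Y)|\le b,\qquad \|f_i(Y)\|_{q,i-1}\le qa,
$$

$$
\|f_i(Y)-f_i(Y')\|_{q,i-1}\le\sqrt q\,d_2(Y,Y')+q\,d_1(Y,Y').
$$

*Then, for every $q\ge1$,*

$$
\Bigl\|\max_{k\le n}\sup_Y\Bigl|\sum_{i\le k}f_i(Y)\Bigr|\Bigr\|_{L^q}\le C_q\bigl(nb+\sqrt n\,a+\sqrt n\,\gamma_2(\mathcal Y,d_2)+\gamma_1(\mathcal Y,d_1)\bigr).
$$

*Proof.* By continuity and monotone convergence, we may assume that $\mathcal Y$ is finite. We may also assume that the $f_i$ are real and that $q\ge2$. Subtracting the conditional means costs $nb$ and at most doubles the moment bounds. Let $Z_k(Y)$ be the resulting martingales.

Suppose that a centered variable $f$ satisfies $\|f\|_{L^j}\le\sqrt j\,\sigma+j\tau$ for all $j\ge1$, with $\tau\le\sigma$. Expanding the exponential gives $\mathbb Ee^{\lambda f}\le e^{C\lambda^2\sigma^2}$ for $|\lambda|\le1/(C\tau)$. Applying this conditionally at each step, and then Chernoff's bound, yields

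$$
\mathbb P\bigl(|Z_n(Y)-Z_n(Y')|>C(\sqrt{nt}\,d_2(Y,Y')+t\,d_1(Y,Y'))\bigr)\le2e^{-t}.
$$

The same argument gives $\|Z_n(Y)\|_{L^q}\le C_q\sqrt n\,a$. Mixed-tail chaining now bounds $\sup_Y|Z_n(Y)|$. Finally, $\sup_Y|Z_k(Y)|$ is a submartingale, so Doob's inequality handles the maximum over $k$. ∎

The last lemma is of a kind used in Talagrand's study of Gaussian chaos [Tal21]. We include its proof.

**Lemma A.2.** *For every bounded $\mathcal Y\subset\mathcal M_p$, we have $\gamma_1(\mathcal Y,{\rm op})\le C\sqrt p\,\gamma_2(\mathcal Y,{\rm HS})$.*

*Proof.* We have $\mathbb E|\Gamma_{\mathbb C}|_{\rm op}\le C\sqrt p$. By the dual Sudakov inequality, a set of Hilbert–Schmidt diameter $\Delta$ splits into at most $2^{2^k}$ pieces of operator-norm diameter at most $C\sqrt p\,2^{-k/2}\Delta$.

Given an admissible sequence $(\mathcal A_k)$, split every cell of $\mathcal A_k$ in this way. The resulting partition $\mathcal A_k'$ has at most $2^{2^{k+1}}$ cells. Let $\mathcal A_0''$ and $\mathcal A_1''$ be trivial, and let $\mathcal A_{k+2}''$ be the common refinement of $\mathcal A_0',\dots,\mathcal A_k'$. This sequence is admissible, and for every $Y$,

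$$
\sum_k2^k\operatorname{diam}_{\rm op}\mathcal A_k''(Y)\le C\sqrt p\sum_k2^{k/2}\operatorname{diam}_{\rm HS}\mathcal A_k(Y).
$$

Take the supremum over $Y$ and the infimum over $(\mathcal A_k)$. ∎
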